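# Proximal iteratively reweighted algorithm with delayed weights for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how old the weight may be in the proximal iteratively reweighted algorithm for smoothed Schatten-$p$ least squares, $0<p<2$. Let $\rho$ be the proximal parameter, $L$ the Lipschitz constant of the data gradient, and $\ell$ the largest possible weight. For a delay of one step we find the exact worst-case convergence threshold for $\rho$. It equals the undelayed threshold $L/2$ if and only if $p\ge1$. For every constant delay $d\ge2$ and matrices of size at least $3\times3$, the threshold has order $L+d\ell$, even on strongly convex problems. When $d=2$ and $\ell/\rho$ is large, convergence can fail on an open set of initial data. Finally, a scalar acceptance test makes every limit point stationary for all $\rho\ge L/2$, even under unbounded delays, provided that each old weight eventually stops being offered.

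**Keywords:** matrix rank minimization; Schatten-$p$ quasi-norm minimization; iteratively reweighted least squares; delayed information; step size threshold

## 1 Introduction

A low-rank matrix $X\in\mathbb R^{m\times n}$, $n\le m$, is commonly recovered from linear measurements $b\approx A(X)$ by penalizing its nuclear norm [2] or its Schatten-$p$ quasi-norm. Reweighted least squares methods [3–6] smooth the penalty. In the unconstrained setting of [5] this gives

$$\min_X F(X)=f(X)+R(X),\qquad f(X)=\tfrac12\|A(X)-b\|_2^2,\quad R(X)=\tau\operatorname{tr}\big((X^TX+\varepsilon I)^{p/2}\big),\tag{1.1}$$

where $\tau,\varepsilon>0$. We allow $0<p<2$, so that the smoothed nuclear norm is included.

Ma and Ren [1] treated (1.1), for $p<1$, by a proximal reweighted algorithm; a related scheme appears in [7]. Put $W(X)=\tau p(X^TX+\varepsilon I)^{p/2-1}$ and consider

$$X_{k+1}=\big(\rho X_k-\nabla f(X_k)\big)\big(\rho I+W(X_{k-d})\big)^{-1}.\tag{1.2}$$

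The parameter range in [1] is $\rho\ge L/2$, where $L$ is the Lipschitz constant of $\nabla f$, and the analysis there concerns $d=0$. However, Step 4 of the printed algorithm forms the weight with index $k+1$ from $X_k^TX_k$, which gives $d=1$.

This is presumably a misprint, but it raises a natural question. The last factor of (1.2) is the only part that needs a spectral decomposition, and for $d\ge1$ it can be computed in the background. *For which $d$ and $\rho$ does (1.2) converge?*

We know of no earlier study of this question. The closest results concern delayed gradients. Davis [8] and Sun *et al.* [9] prove convergence for step sizes inversely proportional to the delay times a Lipschitz constant of the delayed term. Here that constant has the order of

$$\ell=\tau p\,\varepsilon^{p/2-1},$$

which blows up as $\varepsilon\to0$. Other methods gain tolerance to delays by averaging [10] or by skipping very late updates [11]. One might expect (1.2) to need neither a small step nor a modification, since an old weight still defines a majorant of $R$, and the update remains implicit in the penalty.

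We show that this expectation is correct only for $d=1$ and $p\ge1$. Define

$$\kappa=2\ell\Big(\frac{1-p}{4-p}\Big)^{2-p/2}\quad(p<1),\qquad \kappa=0\quad(p\ge1).$$

Fix $p,\tau,\varepsilon$, $L>0$ and $m\ge n\ge3$. Let $\rho_d^\star$ be the least number such that, for all $\rho>\rho_d^\star$, iteration (1.2) converges on every problem with these parameters and from all initial data $X_{-d},\dots,X_0$. We prove

$$\rho_1^\star=\frac{L+\kappa}{2},\qquad\quad \max\Big\{\frac L2,\frac{d\ell}{16}\Big\}\le\rho_d^\star\le\frac L2+2d\ell\quad(d\ge2).\tag{1.3}$$

Thus, for the smoothed nuclear norm, one step of delay costs nothing in step size. With two steps, no rule depending on $L$ alone is safe. The counterexamples are $3\times3$ iterates whose kernels rotate forever. For $d=2$ and large $\ell/\rho$ the failure occurs on an open set of initial data. We also give an acceptance test that restores the range $\rho\ge L/2$.

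Three ideas come from earlier work. An energy on pairs of iterates that forces period at most two is classical for symmetric networks [12, 13]. The upper bound for $d\ge2$ uses the Lyapunov function of [8, 9]. The acceptance test is in the spirit of generalized majorization-minimization [14].

Section 2 collects two lemmas, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and set

$$H=A^*A,\qquad L=\lambda_{\max}(H)>0,\qquad C=A^*b,\qquad M=\rho I-H.$$

Then $\rho X-\nabla f(X)=MX+C$. Any positive definite operator $H$ and any matrix $C$ arise from an injective $A$: take $A=H^{1/2}$ and $b=H^{-1/2}C$. In that case $F$ is strongly convex whenever $p\ge1$.

The function $R$ is real analytic and coercive, $\nabla R(X)=XW(X)$, and $0\prec W(X)\preceq\ell I$. In particular, the limit of a convergent sequence (1.2) is a stationary point of $F$. As in [1, 5], concavity of $S\mapsto\operatorname{tr}(S+\varepsilon I)^{p/2}$ gives

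$$R(X)\le Q(X,Y):=R(Y)+\tfrac12\langle W(Y),X^TX-Y^TY\rangle.\tag{2.1}$$

**Lemma 2.1** *The function $R+\frac\kappa2\|\cdot\|^2$ is strictly convex, and $-\kappa I\preceq\nabla^2R\preceq\ell I$. Moreover, $\chi=Q(X,Y)-R(X)$ and $E_{X,Y}=X(W(Y)-W(X))$ satisfy*

$$\|E_{X,Y}\|\le\tfrac54\ell\|X-Y\|,\qquad \chi\le\tfrac58\ell\|X-Y\|^2,\qquad \|E_{X,Y}\|^2\le\tfrac52\ell\chi.\tag{2.2}$$

*Proof* We have $R(X)=\sum_i\phi(\sigma_i(X))$ with $\phi(t)=\tau(t^2+\varepsilon)^{p/2}$. For $u=t^2/\varepsilon$,

$$\phi''(t)=\ell(1+u)^{p/2-2}\big(1-(1-p)u\big).$$

This is positive if $p\ge1$. If $p<1$, its minimum is $-\kappa$, attained at $u=3/(1-p)$, and $\kappa\le\ell/4$.

A sum of an even convex function over the singular values is convex [15], so $R+\frac\kappa2\|\cdot\|^2$ is convex. If it were affine on a segment, analyticity would make it affine on a line, contrary to coercivity. Hence it is strictly convex.

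The function $Q(\cdot,Y)-R$ is nonnegative and vanishes at $Y$, which gives $\nabla^2R(Y)\preceq\ell I$. Its Hessian therefore lies between $-\ell I$ and $(\ell+\kappa)I$. Its gradient at $X$ is $E_{X,Y}$, which is thus $\frac54\ell$-Lipschitz in $X$ and zero at $Y$. The three bounds follow; the last one comes from applying the descent lemma to a gradient step and using nonnegativity. □

The next lemma is a form of the usual Łojasiewicz argument (see, *e.g.*, [16]).

**Lemma 2.2** *Let $\Phi$ be real analytic on a Euclidean space, let $\{Z_k\}$ be bounded, and let the real sequence $\{J_k\}$ be bounded below. Let $a_k\ge0$ and $S_k=a_{k-d}+\dots+a_k$. Suppose that, for some $c>0$ and all large $k$,*

$$J_k-J_{k+1}\ge ca_k^2,\qquad\|\nabla\Phi(Z_k)\|=O(S_k),\qquad|J_k-\Phi(Z_k)|=O(S_k^2).$$

*Then $\sum_ka_k<\infty$.*

*Proof* The sequence $J_k$ decreases to some $J$, so $a_k\to0$ and $\Phi(Z_k)\to J$. By the Łojasiewicz inequality [17], every $Z^\star$ has a neighborhood on which $|\Phi-\Phi(Z^\star)|^\vartheta=O(\|\nabla\Phi\|)$ for some $\vartheta\in[\frac12,1)$. Cover the accumulation points of $\{Z_k\}$ by finitely many such neighborhoods and take the largest exponent. Then $e_k=J_k-J$ satisfies $e_k^\vartheta=O(S_k)$. By concavity,

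$$ca_k^2\le e_k-e_{k+1}\le\frac{e_k^\vartheta}{1-\vartheta}\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big).$$

Hence $a_k\le\frac{S_k}{2(d+1)}+c'(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta})$ for a constant $c'$. Summation proves the claim. □

## 3 Main results

**Algorithm 1** (Reweighted algorithm with delay $d$)

1. *Input:* $\rho>0$ and initial data $X_{-d},\dots,X_0$.
2. For $k=0,1,\dots$, set $X_{k+1}=(MX_k+C)(\rho I+W(X_{k-d}))^{-1}$.

We begin with $d=1$. The key observation is that Algorithm 1 then performs alternating majorization-minimization on a function of two matrices.

**Theorem 3.1** *Let $d=1$ and $\rho\ge L/2$. For all initial data, $\{X_{2k}\}$ and $\{X_{2k+1}\}$ converge. Their limits $U,V$ satisfy*

$$\nabla R(U)+\rho U=MV+C,\qquad\nabla R(V)+\rho V=MU+C.\tag{3.1}$$

*Proof* Consider the symmetric function

$$\begin{aligned}\mathcal E(U,V)&=R(U)+R(V)+\tfrac\rho2(\|U\|^2+\|V\|^2)-\langle MU,V\rangle-\langle C,U+V\rangle+\|b\|_2^2\\&=R(U)+R(V)+2f\big(\tfrac{U+V}2\big)+\tfrac12\big\langle U-V,(\rho I-\tfrac12H)(U-V)\big\rangle.\end{aligned}$$

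The second form shows that $\mathcal E$ is nonnegative and coercive.

In $\mathcal E(U,X_k)$, replace $R(U)$ by $Q(U,X_{k-1})$. By (2.1), the result is a $\rho$-strongly convex majorant that is exact at $U=X_{k-1}$. Its minimizer is $X_{k+1}$. With $J_k=\mathcal E(X_{k-1},X_k)$ and $a_k=\|X_{k+1}-X_{k-1}\|$, symmetry gives

$$J_k-J_{k+1}\ge\tfrac\rho2a_k^2.$$

Thus the iterates are bounded. For $k\ge1$, the two partial gradients of $\mathcal E$ at $(X_{k-1},X_k)$ are

$$(X_{k-1}-X_{k+1})(\rho I+W(X_{k-1}))\quad\text{and}\quad X_k(W(X_k)-W(X_{k-2})).$$

By (2.2) they are $O(a_k+a_{k-1})$. Lemma 2.2 gives $\sum a_k<\infty$, so both subsequences converge. Passing to the limit in (1.2) gives (3.1). □

**Theorem 3.2** *Let $d=1$.*

(1) *If $\rho\ge(L+\kappa)/2$, then $\{X_k\}$ converges to a stationary point of $F$. In particular, for $1\le p<2$ and $\rho\ge L/2$ it converges to the unique minimizer.*

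(2) *If $L/2\le\rho<(L+\kappa)/2$, then for every injective $A$ with $\lambda_{\max}(A^*A)=L$ there is a $b$ for which Algorithm 1 has a cycle of period two.*

*Proof* Put $\Psi(X)=R(X)+\frac12\langle X,(2\rho I-H)X\rangle$. The difference of the equations (3.1) is $\nabla\Psi(U)=\nabla\Psi(V)$. Under (1), $\Psi$ is strictly convex by Lemma 2.1, so $U=V$.

For (2) it suffices to find $U\ne V$ with $\nabla\Psi(U)=\nabla\Psi(V)$. Indeed, choose $b$ with $A^*b=\nabla R(U)+\rho U-MV$. Then (3.1) holds, and $U,V,U,V,\dots$ is an orbit.

Note that $p<1$ in this case. Let $Z\ne0$ satisfy $HZ=LZ$, with thin singular value decomposition $Z=U_Z\Sigma_ZV_Z^T$.

Suppose first that $2\rho>L$. Take $U=t_0U_ZV_Z^T$, where $\phi''(t_0)=-\kappa$. The second derivative of $\Psi$ at $U$ in the direction $Z$ is $(2\rho-L-\kappa)\|Z\|^2<0$. Hence $U$ does not minimize the coercive function $\Psi-\langle\nabla\Psi(U),\cdot\rangle$. Any minimizer can serve as $V$.

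If $2\rho=L$, then $\nabla\Psi(tZ)=\nabla R(tZ)\to0$ as $t\to\infty$. Also $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)\succeq\ell I$. For large $t$, the inverse function theorem gives a $V$ near $0$ with $\nabla\Psi(V)=\nabla\Psi(tZ)$. Take $U=tZ$. □

**Remark 3.3** For $p<1$, oscillation can arise from the ordinary start $X_{-1}=X_0$. Let $m=n=1$, $\rho\ge L/2$ and $\rho\ne L$, so that $0<|M|\le\rho$. Choose $C>0$ with $\tau p(C/4\rho)^{p-2}\le\rho$, and then take $\varepsilon$ small. If $|X_{k-1}|\ge C/4\rho$ and $|X_k|\le\sqrt\varepsilon$, then

$$\frac C{4\rho}\le X_{k+1}\le\frac{3C}{2\rho},\qquad|X_{k+2}|\le\frac{5C}{2\tau p}(2\varepsilon)^{1-p/2}\le\sqrt\varepsilon.$$

These conditions hold at $k=1$ for every $X_{-1}=X_0$ near $-C/M$. The iterates therefore alternate forever between two separated intervals.

We turn to longer delays. A sufficient condition follows by the method of [8, 9].

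**Theorem 3.4** *If $d\ge2$ and $\rho\ge L/2+2d\ell$, then $\{X_k\}$ converges to a stationary point of $F$.*

*Proof* Put $\Delta_k=X_{k+1}-X_k$ and $a_k=\|\Delta_k\|$. The iteration reads

$$\Delta_k(\rho I+W(X_{k-d}))=-\nabla F(X_k)-E_{X_k,X_{k-d}}.\tag{3.2}$$

Lemma 2.1 gives

$$F(X_{k+1})-F(X_k)\le-\Big(\rho-\frac{L+\ell}2\Big)a_k^2+\frac58\ell\sum_{j=1}^d(a_k^2+a_{k-j}^2).$$

Hence $J_k=F(X_k)+\frac58\ell\sum_{j=1}^d(d+1-j)a_{k-j}^2$ satisfies

$$J_k-J_{k+1}\ge\Big(\rho-\frac{L+\ell}2-\frac54d\ell\Big)a_k^2\ge\ell a_k^2.$$

The iterates are bounded, and (3.2) gives $\|\nabla F(X_k)\|=O(S_k)$. Apply Lemma 2.2 with $\Phi=F$. □

The term $d\ell$ cannot be removed, even for convex penalties. Define

$$\theta_d=-\min_\omega\sum_{j=0}^d\cos j\omega.$$

Then $\theta_1=0$ and $\theta_2=1/8$. Evaluating the Dirichlet kernel at $\omega=3\pi/(2d+1)$ gives $\theta_d\ge\frac{2d+1}{3\pi}-\frac12$. Consequently $\theta_d\ge d/16$ for all $d\ge2$.

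**Theorem 3.5** *Let $d\ge2$, $m\ge n\ge3$, $L>0$ and $0<\rho<\theta_d\ell$. There are an injective $A$ with $\lambda_{\max}(A^*A)=L$, a vector $b$, and initial data for which the iterates are bounded and $\|\nabla F(X_k)\|$ is a positive constant.*

*Proof* It suffices to treat $m=n=3$. For larger sizes, pad with zeros and take $H=LI$, $C=0$ on the new entries.

Put $D=d+1$ and

$$\Theta=\frac{1-\bar z^D}{\rho-(\rho-h)\bar z},\qquad |z|=1.$$

For $h=0$ we have $\Theta=\rho^{-1}\sum_{j=0}^d\bar z^j$. By continuity, we can fix a nonreal $z$ and an $h\in(0,L)$ such that $\ell\operatorname{Re}\Theta<-1$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the two components planar and axial. Let $\mathcal R$ be the rotation that multiplies the planar component by $z$. For $0<s<1$ put

$$v=(s,\sqrt{1-s^2}),\qquad\xi=\frac{-s\bar z^D}{\rho-(\rho-h)\bar z}.$$

Let $x$ be the vector orthogonal to $v$ with planar part $\xi$, and let $y=v\times x$. For a large number $T$, define $X_k$, $k\in\mathbb Z$, by its rows

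$$T^2\mathcal R^kx,\qquad T\mathcal R^ky,\qquad0.$$

Its kernel is spanned by $v_k=\mathcal R^kv$. As $T\to\infty$, we have $W(X_k)\to\ell v_kv_k^T$, locally uniformly in $s$.

Suppose that $H$ commutes with rotation of the rows and that $C$ has zero planar part. Then (1.2) holds for all $k$ as soon as it holds for $k=-1$, that is, as soon as

$$HX_{-1}-C=Y:=\rho(X_{-1}-X_0)-X_0W(X_{-D}).\tag{3.3}$$

We construct such $H$ and $C$.

Let $\mathbf a,\mathbf a'\in\mathbb C^3$ collect the planar parts of the rows of $T^{-2}X_{-1}$ and $T^{-2}Y$. Since $x\cdot v=0$,

$$g(s):=\ell\,x\cdot v_{-D}=\ell s\operatorname{Re}\big(\xi(z^D-1)\big)=-\ell s^2\operatorname{Re}\Theta.$$

As $T\to\infty$, we have $\mathbf a\to(\bar z\xi,0,0)$. The last two entries of $\mathbf a'$ tend to zero, and its first entry tends to

$$\rho(\bar z-1)\xi-gs\bar z^D=\bar z\xi\,\big[gh+(g-1)\rho(z-1)\big].$$

There is an $s_0\in(0,1)$ with $g(s_0)=1$, and the imaginary part of the bracket changes sign at $s_0$. By the intermediate value theorem we can choose $s=s_T\to s_0$ so that $\mathbf a^*\mathbf a'$ is real. Then $\mathbf r=\mathbf a'-h\mathbf a\to0$, and

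$$H_0=hI+\frac{\mathbf r\mathbf a^*+\mathbf a\mathbf r^*}{|\mathbf a|^2}-\frac{(\mathbf a^*\mathbf r)\,\mathbf a\mathbf a^*}{|\mathbf a|^4}$$

is Hermitian, maps $\mathbf a$ to $\mathbf a'$, and tends to $hI$.

Let $H$ act as $H_0$ on the planar parts and as $LI$ on the axial parts. For large $T$ it is positive definite with largest eigenvalue $L$, and it commutes with rotations. The matrix $C=HX_{-1}-Y$ has zero planar part, so (3.3) holds as required.

Finally, $F$ is invariant under rotation of the rows, so $\|\nabla F(X_k)\|$ is constant. We have $\nabla F(X_{-1})=Y+\nabla R(X_{-1})$. The second term is $o(T^2)$ because $p<2$, whereas $|\mathbf a'|$ has a positive limit. The constant is therefore positive for large $T$. □

**Corollary 3.6** *The relations (1.3) hold.*

*Proof* By Theorems 3.2, 3.4 and 3.5, it remains to show $\rho_d^\star\ge L/2$. Let $\rho<L/2$, $H=LI$ and $C=0$. Start from large multiples of a matrix with orthonormal columns. The multiples $t_k$ satisfy

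$$|t_{k+1}|=\frac{(L-\rho)|t_k|}{\rho+\tau p(t_{k-d}^2+\varepsilon)^{p/2-1}},$$

so they grow geometrically. □

Theorem 3.5 leaves open whether the failure survives small changes of the initial data. We prove that it can when $d=2$.

Let $\mathbf 1=(1,1,1)$ and $\Gamma x=x+\psi\,\mathbf 1\times x$. Consider the following model system in $\mathbb R^3$:

$$\begin{gathered}x_k=N_k(x_{k-1}+\mathbf 1),\qquad y_k=N_k(y_{k-1}+\Gamma x_{k-1}),\\ N_k=I-(1-\delta)v_{k-3}v_{k-3}^T,\qquad v_k=\frac{y_k\times x_k}{|y_k\times x_k|}.\end{gathered}\tag{3.4}$$

A *state* consists of three consecutive pairs $(x_k,y_k)$, each linearly independent. The system commutes with rotations about $\mathbf 1$.

**Lemma 3.7** *For every sufficiently small $\delta>0$ there is a $\psi$ for which (3.4) has an asymptotically stable invariant circle of states.*

*Proof* **Step 1: rotating solutions.** We seek solutions that advance by a rotation through an angle $\omega$ about $\mathbf 1$. Identify $\mathbf 1^\perp$ with $\mathbb C$ so that $x\mapsto\mathbf 1\times x$ is multiplication by $i\sqrt3$. Put $z=e^{i\omega}$ and $K=(1-\delta)/\delta$. Let $\beta=\mathbf 1\cdot v_0$ be near $1$, and let the planar part of $v_0$ be $s=\sqrt{1-\beta^2/3}$.

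Since $N_k^{-1}=I+Kv_{k-3}v_{k-3}^T$, the equations are

$$x_k-x_{k-1}+gv_{k-3}=\mathbf 1,\quad y_k-y_{k-1}+g'v_{k-3}=\Gamma x_{k-1},\quad x_k\cdot v_k=y_k\cdot v_k=0,\tag{3.5}$$

together with

$$g=K(x_k-x_{k-3})\cdot v_{k-3},\qquad g'=K(y_k-y_{k-3})\cdot v_{k-3}.\tag{3.6}$$

Equations (3.5) determine $g=3/\beta$, $x_0$, $g'=\mathbf 1\cdot x_0/\beta$ and $y_0$ smoothly. The planar parts of $x_0$ and $y_0$ are

$$\xi=\frac{-gs\bar z^3}{1-\bar z},\qquad\eta=\frac{-g's\bar z^3+(1+i\sqrt3\psi)\bar z\xi}{1-\bar z},$$

and orthogonality fixes their axial parts. Equations (3.6) become $g=Ks\operatorname{Re}(\xi(z^3-1))$ and $g'=Ks\operatorname{Re}(\eta(z^3-1))$. As $\bar z/(1-\bar z)^2$ is real, both hold if

$$s^2(1+\cos\omega+\cos2\omega)=-\frac{\delta}{1-\delta},\qquad\sqrt3\,\psi=\tan\frac{3\omega}2.$$

The implicit function theorem gives a solution that is smooth in $(\beta,\delta)$ near $(1,0)$, with

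$$\omega=\frac{2\pi}3-\frac{2\delta}{\sqrt3s^2}+O(\delta^2),\qquad\psi=-\frac\delta{s^2}+O(\delta^2),\qquad\partial_\beta\psi(1,\delta)=-\frac32\delta+O(\delta^2).\tag{3.7}$$

At $(\beta,\delta)=(1,0)$ we may take $v_j=e_j$, the standard basis indexed modulo 3. Then $x_0=(0,2,1)$ and $y_0=(0,1,0)$. We call this the base solution.

**Step 2: the three-step map.** The next three pairs depend on a state only through its last pair $\mathbf x\in\mathbb R^6$ and its normals $\mathbf v=(v_0,v_1,v_2)$, listed oldest first. It is enough to study the resulting three-step map on $(\mathbf x,\mathbf v)$.

Write $\tilde x=x_{k-1}+\mathbf 1$ and $\tilde y=y_{k-1}+\Gamma x_{k-1}$, and define $u$ by

$$u\cdot\tilde x=u\cdot\tilde y=0,\qquad u\cdot v_{k-3}=1.\tag{3.8}$$

Since $N_k(v_{k-3}+\delta(u-v_{k-3}))=\delta u$, the normal $v_k$ is the normalization of $v_{k-3}+\delta(u-v_{k-3})$. The map thus extends smoothly to $\delta=0$ near the base solution.

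At $\delta=0$ it fixes $\mathbf v$ and is affine in $\mathbf x$, with linear part $\mathcal L(\mathbf v,\psi)$. At the base solution $\mathcal L=0$, because the three coordinate projections $I-e_je_j^T$ have product zero. Nearby, the affine map therefore has a unique fixed point $\mathbf x(\mathbf v,\psi)$. With $r=\mathbf x-\mathbf x(\mathbf v,\psi)$, the three-step map has the form

$$r_+=\mathcal Lr+\delta\mathcal A,\qquad\mathbf v_+=\mathbf v+\delta\mathcal B,\tag{3.9}$$

where $\mathcal A,\mathcal B$ are smooth in $(r,\mathbf v,\psi,\delta)$. At $r=0$, $\delta=0$, the map $\mathcal B$ reduces to the vector field $\mathcal V_j=u_j-v_j$. Here $u_j$ is computed along the 3-periodic solution with frozen normals.

**Step 3: linearization of $\mathcal V$.** Express quantities with index $j$ in the basis $(e_j,e_{j+1},e_{j+2})$. Coordinates pass from basis $j-1$ to basis $j$ by $\Sigma(c_0,c_1,c_2)=(c_1,c_2,c_0)$. At the base solution, for every $j$,

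$$v=(1,0,0),\qquad\tilde x=(3,2,1),\qquad\tilde y=(3,1,0),\qquad u=(1,-3,3).$$

Thus $\mathcal V_j+3\,\mathbf 1\times v_j=0$ there, and we linearize this field.

By cyclic symmetry it suffices to consider variations $v_j'=q^{-j}(0,\alpha_1,\alpha_2)$ with $q^3=1$. Differentiating the projections gives

$$\begin{aligned}\tilde x'&=q\Sigma(-2\alpha_1-\alpha_2,\ \tilde x'_1-3\alpha_1,\ \tilde x'_2-3\alpha_2),\\ \tilde y'&=q\Sigma(-\alpha_1,\ \tilde y'_1-3\alpha_1,\ \tilde y'_2-3\alpha_2)+\tilde x',\end{aligned}$$

where subscripts now denote the coordinates $0,1,2$. The solution is

$$\begin{aligned}\tilde x'&=-\alpha_1(2+3q,\ 2q^2,\ 2q)-\alpha_2(1+3q^2,\ q^2+3q,\ q),\\ \tilde y'&=-\alpha_1(7+6q,\ 5q^2,\ 3q)-\alpha_2(3+9q^2,\ 2q^2+6q,\ q).\end{aligned}$$

Differentiating (3.8) gives $u_0'=3\alpha_1-3\alpha_2$ and

$$\begin{aligned}u_1'&=(-2+15q-15q^2)\alpha_1+(12-15q+3q^2)\alpha_2,\\ u_2'&=(-3-21q+24q^2)\alpha_1+(-14+24q-6q^2)\alpha_2.\end{aligned}$$

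Hence $u'-v'+3\,\mathbf 1\times v'$ is given on $(\alpha_1,\alpha_2)$ by

$$B(q)=3\begin{pmatrix}-1+5q-5q^2&3-5q+q^2\\-7q+8q^2&-5+8q-2q^2\end{pmatrix}.$$

For $q=e^{2\pi i/3}$, the matrix $B(q)/3$ has trace $1+20q$, with real part $-9$, and determinant $-6-18q$. Its discriminant is $-231-144\sqrt3\,i$, of modulus less than $340$. The square roots of the discriminant have real parts of absolute value less than $\sqrt{(340-231)/2}<8$. Both eigenvalues therefore have negative real part. The same holds for $\bar q$.

For $q=1$, the range and the kernel of $B(1)$ are both spanned by $(1,-1)$, which is the direction of rotation. Modulo rotations, the linearization is thus a $5\times5$ matrix $B$ with four eigenvalues in the open left half-plane and a simple eigenvalue $0$. The left null vector $\mathbf l$ is the differential of $\frac13\sum_j\mathbf 1\cdot v_j$.

We also need the derivative in $\psi$. The forcing $\mathbf 1\times(2,1,0)=(-1,2,-1)$ gives $\partial_\psi\tilde x=0$ and $\partial_\psi\tilde y=(0,1,-1)$. By (3.8), $\partial_\psi u=(0,6,-12)$, so

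$$\mathbf l(\partial_\psi\mathcal V)=-6.\tag{3.10}$$

**Step 4: the remaining eigenvalue.** Pass to the quotient by rotations, using a five-dimensional slice for $\mathbf v$. The induced map $\Phi$ still has the form (3.9). Step 1 supplies fixed points $P(\beta,\delta)$ for $\psi=\psi(\beta,\delta)$, and their $r$-component vanishes at $\delta=0$. At $P(1,\delta)$,

$$D\Phi=\begin{pmatrix}O(\delta)&O(\delta)\\O(\delta)&I+\delta B+O(\delta^2)\end{pmatrix},\qquad\partial_\psi\Phi=\begin{pmatrix}O(\delta)\\\delta\,\partial_\psi\mathcal V+O(\delta^2)\end{pmatrix}.$$

Six eigenvalues of $D\Phi$ tend to zero. Taking a Schur complement shows that the other five are $1+\delta\lambda+o(\delta)$, where $\lambda$ runs over the eigenvalues of $B$. For small $\delta$, all eigenvalues therefore lie in the open unit disk, except possibly one simple real eigenvalue $\Lambda=1+o(\delta)$. Its left eigenvector is $(O(\delta),\mathbf l+o(1))$.

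Differentiate the fixed point equation with respect to $\beta$:

$$(D\Phi-I)\,\partial_\beta P=-\partial_\psi\Phi\;\partial_\beta\psi.$$

Apply the left eigenvector, which takes the value $1+o(1)$ on $\partial_\beta P$. By (3.7) and (3.10),

$$\Lambda=1-9\delta^2+o(\delta^2).$$

Thus $P(1,\delta)$ is an attracting fixed point for small $\delta>0$. Its orbit under rotations is the required circle. □

**Theorem 3.8** *There is an absolute constant $K_0$ with the following property. Let $d=2$, $m=n=3$ and $0<L/2\le\rho\le\ell/K_0$. Then there are an injective $A$ with $\lambda_{\max}(A^*A)=L$, a vector $b$, and a nonempty open set of initial data on which the iterates are bounded and $\inf_k\|\nabla F(X_k)\|>0$.*

*Proof* Take $K_0$ so large that Lemma 3.7 applies to $\delta=\rho/(\rho+\ell)$, and fix the resulting $\psi$. For large $T$ put $h=T^{-1/2}$. Writing matrices as lists of rows, define

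$$H(X^1,X^2,X^3)=\Big(hX^1-\frac\rho T\Gamma^TX^2,\ hX^2-\frac\rho T\Gamma X^1,\ LX^3\Big),\qquad C=(\rho T^2\mathbf 1,0,0).$$

Then $H$ is positive definite with largest eigenvalue $L$. Write $X_k=(T^2x_k,Ty_k,\zeta_k)$ and $\hat N_k=(I+W(X_{k-3})/\rho)^{-1}$. Algorithm 1 becomes

$$\begin{aligned}x_k&=\hat N_k\big((1-h/\rho)x_{k-1}+T^{-2}\Gamma^Ty_{k-1}+\mathbf 1\big),\\y_k&=\hat N_k\big((1-h/\rho)y_{k-1}+\Gamma x_{k-1}\big),\\\zeta_k&=(1-L/\rho)\hat N_k\zeta_{k-1}.\end{aligned}$$

The condition $|\zeta_k|<1/T$ is preserved. Under it, $W(X_k)\to\ell v_kv_k^T$ as $T\to\infty$, uniformly on compact sets of independent pairs $(x_k,y_k)$. Indeed, two singular values tend to infinity, while $X_kv_k\to0$. The first two equations therefore converge to (3.4), uniformly on compact sets of states.

Choose a compact neighborhood $\mathcal N$ of the stable circle inside its basin. Some fixed number of steps of (3.4) maps $\mathcal N$ into its interior. For large $T$ the same is true of the perturbed system, and the intermediate states stay in a compact set independent of $T$.

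Consequently, for initial states in the interior of $\mathcal N$ with third rows of length less than $1/T$, the pairs $(x_k,y_k)$ are bounded uniformly in $k$ and $T$. The first row of $T^{-2}\nabla F(X_k)$ then tends to $-\rho\mathbf 1$ as $T\to\infty$, uniformly in $k$. Any sufficiently large $T$ gives the result. □

These failures can be prevented without shortening the step. It is enough to reject a weight whose majorant is worse at the current point than the majorant already in use.

**Algorithm 2** (Delayed weights with an acceptance test)

1. *Input:* $\rho\ge L/2$ and $X_0$. Set $Y_{-1}=X_0$ and $k=0$.
2. Receive the weight of an iterate $X_{s_k}$, where $0\le s_k\le k$.
3. If $Q(X_k,X_{s_k})\le Q(X_k,Y_{k-1})$, set $Y_k=X_{s_k}$. Otherwise set $Y_k=Y_{k-1}$.
4. Set $X_{k+1}=(MX_k+C)(\rho I+W(Y_k))^{-1}$, increase $k$, and return to Step 2.

The number $R(Y)-\frac12\langle W(Y),Y^TY\rangle$ comes from the same decomposition as $W(Y)$. The test therefore needs no decomposition of $X_k$.

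**Theorem 3.9** *Let $\rho\ge L/2$ and $s_k\to\infty$. The iterates of Algorithm 2 are bounded, and $\nabla F(X_k)\to0$. If in addition $k-s_k$ is bounded, then $\{X_k\}$ converges to a stationary point of $F$.*

*Proof* Put $G_k=f+Q(\cdot,Y_k)$, $J_k=G_k(X_k)$, $\Delta_k=X_{k+1}-X_k$ and $a_k=\|\Delta_k\|$. Then

$$\nabla G_k(X_k)=-\Delta_k(\rho I+W(Y_k)).$$

Expanding the quadratic $G_k$, and using $\rho\ge L/2$ and the test, we obtain

$$F(X_{k+1})\le J_{k+1}\le G_k(X_{k+1})\le J_k-\tfrac12\langle\Delta_kW(Y_k),\Delta_k\rangle.$$

Hence the iterates are bounded, and $W(Y_k)\succeq wI$ for some $w>0$. It follows that $J_k-J_{k+1}\ge\frac w2a_k^2$. So $J_k$ converges and $\nabla G_k(X_k)\to0$.

Let $\chi_k=J_k-F(X_k)\ge0$. By (2.2) and the test,

$$\chi_k\le\tfrac58\ell\min\{\|X_k-Y_k\|^2,\|X_k-X_{s_k}\|^2\},\qquad\|\nabla F(X_k)\|\le(\rho+\ell)a_k+\sqrt{\tfrac52\ell\chi_k}.\tag{3.11}$$

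Suppose that only finitely many weights are accepted. Then $G_k$ is eventually a fixed strongly convex function, and $X_k$ converges to its minimizer. Thus $X_k-X_{s_k}\to0$.

Otherwise $Y_k=X_{j_k}$ with $j_k\to\infty$. Since $G_k(Y_k)=F(Y_k)\le J_{j_k}$, strong convexity gives

$$\tfrac w2\|Y_k-X_k\|^2\le J_{j_k}-J_k+\|\nabla G_k(X_k)\|\,\|Y_k-X_k\|\to0.$$

In both cases (3.11) yields $\nabla F(X_k)\to0$.

If $k-s_k\le d$, then $\|X_k-X_{s_k}\|\le a_{k-d}+\dots+a_k$. By (3.11), Lemma 2.2 applies with $\Phi=F$, and $\{X_k\}$ converges. □

## 4 Conclusion

With a weight that is one step old, the proximal iteratively reweighted algorithm has the exact convergence threshold $\rho=(L+\kappa)/2$. This is the usual threshold for $p\ge1$, and it is strictly larger for $p<1$. From two steps on, for matrices of size at least $3\times3$, the threshold has order $L+d\ell$ regardless of convexity. A comparison of two majorant values removes this restriction.

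Three points remain open for $d\ge2$. We have determined the threshold only up to absolute constants. Failure on an open set is proved only for $d=2$ and large $\ell/\rho$. Finally, the counterexamples use unequal initial matrices $X_{-d},\dots,X_0$, and we have not shown that they can be reached from a constant history.
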